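\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\floatname{algorithm}{Mechanism}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vx}{\mathbf{x}}

\title{Tightness and Convergence in Tiered Transaction Fee Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tiered fee mechanism sells block space at several delays and prices. Its policy requires delays to grow, and prices to fall, by prescribed factors from tier to tier. Kiayias, Koutsoupias, Lazos and Panagiotakos proved that congested i.i.d.\ demand of a regular multiplicative form has a \emph{steady state}: a menu that obeys the policy and meets every tier's target size in expectation. We strengthen this theorem in their model of myopic users and fixed targets.

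For every congested distribution of bounded, positive, continuous valuations that decay to zero, suitable tie-breaking gives a \emph{tight} steady state, in which one of the two constraints binds between any two consecutive tiers. Its delays satisfy an asymptotically sharp quantile bound. If the distribution is also tie-free, a mechanism that sees only how full the tiers are, and obeys the policy in every block, converges almost surely to a steady state, which need not be tight. For Lipschitz demand, its time to reach a given average error is polynomial in the delay bound and the other parameters. A second mechanism is tight in every block and meets the targets on average over $\tau$ blocks with expected error $O(1/\tau)$, even for adaptive demand, provided congestion and decay are uniform over time. Finally, finding a tight menu that meets the targets within a constant error is PPAD-hard, even for regular demand. So no efficient mechanism combines tightness with polynomial convergence, unless PPAD has randomized polynomial-time algorithms.
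\end{abstract}

\section{Introduction}

On a congested blockchain with a single base fee, a user who could wait for an hour pays as much as one who needs the next block. Kiayias, Koutsoupias, Lazos and Panagiotakos~\cite{KKLP} proposed to separate such users by offering $k$ tiers. Tier $j$ has a target size $B_j$, a delay $d_j$ and a price $p_j$. The designer fixes factors $\lambda_j>1$ and $\mu_j\in(0,1)$ and asks that
\begin{equation}\label{eq:policy}
d_{j+1}\ge\lambda_j d_j\quad\text{and}\quad p_{j+1}\le\mu_j p_j\qquad(1\le j<k).
\end{equation}
Their main theorem~\cite[Theorem 3]{KKLP} says that, for regular demand, some menu satisfies~\eqref{eq:policy} and fills every tier to its target in expectation.

This leaves two questions. The first is how much delay the policy needs. The proof in~\cite{KKLP} spaces the tiers so widely that almost every user loses much of her value from one tier to the next. The second is whether a protocol that does not know the demand can reach such a menu. An update rule is proposed and simulated in~\cite{KKLP}, but the theorems there concern steady states and not trajectories.

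\medskip\noindent
{\bf Our Contributions.} Throughout, valuations are bounded, positive, continuous and nonincreasing in the delay. We first strengthen the existence theorem. Call a menu \emph{tight} if, for each $j$, one of the two inequalities in~\eqref{eq:policy} is an equality. Theorem~\ref{thm:exist} gives a tight steady state, under suitable tie-breaking, for every congested i.i.d.\ load whose valuations decay to zero. It needs neither a density nor a multiplicative form. Unless the delay constraint forces more, tier $j+1$ is delayed no further than the point where fewer than $B_{j+1}$ arrivals, in expectation, keep a $\mu_j$ fraction of their value for tier $j$. This bound is asymptotically sharp. For regular demand, tightness also implies the local minimality that is stated without proof in~\cite[Theorem 4]{KKLP}.

We then turn existence into convergence. \emph{Ratchet Pricing} observes only the number of transactions in each tier, and every menu it posts satisfies~\eqref{eq:policy}. If the load above is also tie-free, as every regular load is, then almost surely its delays change finitely often and its menus converge to a steady state (Theorem~\ref{thm:ratchet}). With high probability each step of the delay bound is exceeded by at most one block. If demand is Lipschitz in the prices, we also obtain a polynomial rate.

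The limit of Ratchet Pricing need not be tight. Our second mechanism, \emph{Excess Pricing}, is tight in every block, but its menus need not converge. Its total deviation from the targets has bounded exponential moments over every horizon (Theorem~\ref{thm:excess}). Here demand may be chosen adaptively, subject to uniform congestion and decay conditions.

The two guarantees are unlikely to be available together. Finding a tight approximate steady state is PPAD-hard for regular demand (Theorem~\ref{thm:hard}), on instances where Ratchet Pricing reaches an approximate steady state in polynomially many blocks.

As in the analysis of~\cite{KKLP}, users are myopic, the number of tiers is fixed, and tier sizes are targets rather than hard limits. Both of our mechanisms differ from the update rule of~\cite{KKLP}, whose trajectories we do not analyze.

\subsection{Related Work}

The model, the policy~\eqref{eq:policy} and the revealed-preference argument behind Lemma~\ref{lem:basic}(a) are from~\cite{KKLP}. We know of no later strengthening of its existence theorem. Other ways of selling time on a blockchain appear in~\cite{BST,Guo}, and the incentives of EIP-1559 are analyzed in~\cite{Rough}. For a single price, Leonardos et al.\ give conditions for convergence~\cite{LMRSP} and show that the exponential update meets its target on average even when it is chaotic~\cite{LRMP}. Excess Pricing extends that result to coupled prices and delays, using cumulative excess counters like the one in EIP-4844. Diamandis et al.~\cite{DECA} and Angeris, Diamandis and Moallemi~\cite{ADM} treat multidimensional fee updates as gradient descent on a convex dual, and~\cite{ADM} proves convergence under stochastic demand. We use this view while the delays are fixed, with the standard arguments of Zinkevich~\cite{Zink} and of Robbins and Siegmund~\cite{RS}. What is new in our setting is that the mechanism also chooses the goods, through their delays, and must find goods whose clearing prices satisfy~\eqref{eq:policy}. Letting one variable control both a constrained price and a rationing device is an idea of Dr\`eze~\cite{Dreze}; see~\cite{Herings} for matching markets and~\cite{BCK} for rationing by waiting. Our passage from negative drift to exponential moments is Hajek's~\cite{Hajek}. Our reduction starts from the threshold games of Papadimitriou and Peng~\cite{PP}, in the form proved hard by Deligkas et al.~\cite{DFHM}.

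\section{Preliminaries}

\subsection{Menus and Steady States}

Fix $k\ge2$, targets $\vB=(B_1,\dots,B_k)$ with $B_j>0$ and sum $B$, and the factors in~\eqref{eq:policy}. A \emph{valuation} is a continuous nonincreasing function $v:[1,\infty)\to(0,1]$. Under a \emph{load} $(n,F)$, every block brings $n>B$ new users with independent valuations drawn from $F$.

A \emph{menu} $(\vd,\vp)$ has $d_1=1$. A user's utility for tier $j\in[k]$ is $u_j=v(d_j)-p_j$, and her utility for leaving, called tier $0$, is $u_0=0$. She chooses a tier of maximum utility. Let $T_j$ be the number of users who choose tier $j$, and let $D_j(\vd,\vp)=\E[T_j]$. We write $\vT$ and $\vD$ for the vectors indexed by $[k]$, and $x^\pm=\max\{\pm x,0\}$.

\begin{definition}[Steady State]
A menu is \emph{admissible} if its prices are nonnegative and it satisfies~\eqref{eq:policy}. It is \emph{tight} if, in addition, for each $j<k$ at least one inequality in~\eqref{eq:policy} is an equality. A \emph{steady state} is an admissible menu, together with a possibly randomized tie-breaking rule, for which $\vD=\vB$.
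\end{definition}

In the language of~\cite{KKLP}, a steady state is a compatible and EIP-1559 stable blockchain that satisfies~\eqref{eq:policy}.

\subsection{Distributional Assumptions}

\begin{definition}[Classes of Loads]
A load is \emph{decaying} if $v(d)\to0$ almost surely as $d\to\infty$. It is \emph{tie-free} if $v(d)$ and $v(d)-v(d')$ have no atoms for all $d\ne d'$. It is \emph{regular}~\cite[Definition 5]{KKLP} if $v(d)=v_0h(d)$, where $h$ takes values in $[0,1]$, is continuous and decreases strictly to $0$, and $v_0$ has a positive density on $[0,1]$ conditionally on $h$.
\end{definition}

Regular loads are decaying and tie-free. For a tie-free load and distinct delays, $\vD(\vd,\cdot)$ does not depend on tie-breaking and is continuous on $\mathbb R^k$.

\begin{definition}[Patience Threshold]
For $j<k$ and $d\ge1$, let
\[
q_j(d)=\inf\{d'\ge d:\ n\Pr[v(d')\ge\mu_jv(d)]<B_{j+1}\}.
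\]
\end{definition}

Since valuations are nonincreasing, $q_j$ is nondecreasing and every $d'>q_j(d)$ lies in the set above. For a decaying load, $q_j$ is finite.

\begin{lemma}\label{lem:basic}
The following hold under any tie-breaking rule.
\begin{enumerate}
\item[(a)] If $p_{j+1}=\mu_jp_j$, every user who chooses tier $j+1$ has $v(d_{j+1})\ge\mu_jv(d_j)$. If also $d_{j+1}>q_j(d_j)$, then $D_{j+1}<B_{j+1}$.
\item[(b)] If some price is $0$, then $\sum_{j\in[k]}D_j=n$.
\end{enumerate}
\end{lemma}
\begin{proof}
A user who chooses tier $j+1$ has $u_{j+1}\ge\mu_ju_j+(1-\mu_j)u_0=\mu_jv(d_j)-p_{j+1}$, which gives (a). A free tier gives everyone positive utility, which gives (b).
\end{proof}

In particular, all prices of a steady state are positive.

\section{Tight Steady States Exist}

Once tier $j$ is fixed, the tight choices for tier $j+1$ form an L-shaped curve with corner $(\lambda_jd_j,\mu_jp_j)$. Along one arm the price falls, and along the other the delay grows. One real number per tier therefore describes a tight menu.

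\begin{theorem}\label{thm:exist}
Every load with finite patience thresholds, and in particular every decaying load, has a tight steady state. Every tight steady state satisfies
\begin{equation}\label{eq:delay}
d_{j+1}\le\max\{\lambda_jd_j,\ q_j(d_j)\}\qquad(1\le j<k).
\end{equation}
\end{theorem}
\begin{proof}
Put $X_1=\bar d_1=1$, $X_{j+1}=q_j(\bar d_j)$ and $\bar d_{j+1}=\lambda_j\bar d_j+X_{j+1}$. To a point $\vx$ of the box $\mathcal X=\prod_j[-1,X_j]$ associate the tight menu
\[
p_1=1+x_1,\qquad d_{j+1}=\lambda_jd_j+x_{j+1}^+,\qquad p_{j+1}=\mu_jp_j(1-x_{j+1}^-).
\]
It depends continuously on $\vx$, and $d_j\le\bar d_j$.

A tie-breaking rule is a measurable map $\chi$ from valuations to distributions on $\{0,\dots,k\}$ such that
\begin{equation}\label{eq:rule}
\E\Big[\sum_j\chi_j\cdot(\max_iu_i-u_j)\Big]=0.
\end{equation}
Let $\mathcal D(\vx)\subseteq[0,n]^k$ be the set of demand vectors $(n\E[\chi_j])_{j\in[k]}$ of such rules. It is nonempty and convex. The correspondence $\mathcal D$ has a closed graph. Indeed, along a convergent sequence of menus the utilities converge in $L^2(F)$, and a subsequence of the rules converges weakly in $L^2(F)$. The limit is again distribution-valued and satisfies~\eqref{eq:rule}.

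Apply Kakutani's theorem to the correspondence
\[
(\vx,\vD)\mapsto\Big(\arg\max_{\mathbf y\in\mathcal X}\langle\mathbf y,\vD-\vB\rangle\Big)\times\mathcal D(\vx).
\]
We obtain $\vx$ and $\vD\in\mathcal D(\vx)$ such that $D_j>B_j$ implies $x_j=X_j$, and $D_j<B_j$ implies $x_j=-1$.

If $x_1=X_1$, then $p_1=2$ and $D_1=0$. If $x_{j+1}=X_{j+1}$, then $p_{j+1}=\mu_jp_j$ and $d_{j+1}>q_j(\bar d_j)\ge q_j(d_j)$, so $D_{j+1}<B_{j+1}$ by Lemma~\ref{lem:basic}(a). Hence $D_j\le B_j$ for all $j$. Since $B<n$, Lemma~\ref{lem:basic}(b) shows that no price is $0$. So no $x_j$ equals $-1$, and $\vD=\vB$.

Finally, if a tight steady state has $d_{j+1}>\lambda_jd_j$, then $p_{j+1}=\mu_jp_j$, and Lemma~\ref{lem:basic}(a) gives $d_{j+1}\le q_j(d_j)$.
\end{proof}

\begin{example}[The Delay Bound is Sharp]
Let $v(d)=v_0h(d)$ with $h(d)=e^{-r(d-1)}$, $r>0$, and $v_0$ uniform on $[0,1]$. Then $q_j(d)=d+\frac1r\ln\frac1{\mu_j}$. In any steady state, tier $j$ is used and only a $B/n$ fraction of users are served, so $(1-B/n)h(d_j)\le p_j\le h(d_j)$. Together with~\eqref{eq:policy}, this gives
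\[
d_{j+1}\ge\max\Big\{\lambda_jd_j,\ q_j(d_j)-\frac1r\ln\frac n{n-B}\Big\}.
\]
As $n/B\to\infty$, this lower bound on all steady states meets~\eqref{eq:delay}.
\end{example}

Tight steady states are also locally minimal. The proof is in the appendix.

\begin{proposition}\label{prop:minimal}
Let $(\vd,\vp)$ be a tight steady state of a regular load. If $\vd'$ is obtained from $\vd$ by lowering one delay, then no steady state has delays $\vd'$.
\end{proposition}

\section{Two Prior-Free Mechanisms}

Neither of our mechanisms knows $F$ or the thresholds $q_j$. After each block they observe only $\vT$.

\subsection{The Ratchet Pricing Mechanism}

Ratchet Pricing keeps its prices in the polytope
\[
P=\{\vp:\ p_1\le1,\ \ p_{j+1}\le\mu_jp_j\text{ for }j<k,\ \ p_k\ge0\}\subseteq[0,1]^k.
\]
When a tier is overfull and its price is already at the cap, only a longer delay can relieve it. The mechanism counts the excess of each tier in the blocks where its cap binds, and raises the delay when the count is too large to be noise. For a confidence parameter $\delta\in(0,1)$, both the step size and the noise level are set by
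\[
M_t=n\sqrt t\,\ln\frac{k(t+1)^2}{\delta}.
\]
Note that $M_t$ is increasing, $M_t\ge n\sqrt t$, $M_t=o(t)$ and $\sum_tM_t^{-2}<\infty$.

\begin{algorithm}[ht]
\caption{Ratchet Pricing. Here $\Pi_P$ is the Euclidean projection onto $P$.}
\begin{algorithmic}[1]
\State $d_1:=1$; $d_{j+1}:=\lambda_jd_j$ for $j<k$; choose any $\vp\in P$; $Z_2,\dots,Z_k:=0$
\For{$t=1,2,\dots$}
\State post $(\vd,\vp)$ and observe $\vT$
\For{every $j\ge2$ with $p_j=\mu_{j-1}p_{j-1}$}
\State $Z_j:=Z_j+T_j-B_j$
\EndFor
\State $\vp:=\Pi_P\big(\vp+(\vT-\vB)/M_t\big)$
\If{some $Z_j>M_t$} \Comment{Tier $j$ raises an alarm}
\For{$j=2,\dots,k$ in this order}
\State $d_j:=\max\{d_j+\mathbf 1[Z_j>M_t],\ \lambda_{j-1}d_{j-1}\}$
\EndFor
\State $Z_2,\dots,Z_k:=0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Excess Pricing Mechanism}

Excess Pricing moves each tier along its L-shaped curve. Its state is the cumulative excess of each tier, and its step size is an arbitrary constant $\eta>0$.

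\begin{algorithm}[ht]
\caption{Excess Pricing.}
\begin{algorithmic}[1]
\State $\vx:=\mathbf 0$
\For{$t=1,2,\dots$}
\State $d_1:=1$; $p_1:=\exp(\eta x_1)$
\For{$j=1,\dots,k-1$}
\State $d_{j+1}:=\lambda_jd_j+\eta x_{j+1}^+$;\quad $p_{j+1}:=\mu_jp_j\exp(-\eta x_{j+1}^-)$
\EndFor
\State post $(\vd,\vp)$, observe $\vT$, and set $\vx:=\vx+\vT-\vB$
\EndFor
\end{algorithmic}
\end{algorithm}

By construction, Ratchet Pricing posts only admissible menus and Excess Pricing posts only tight ones.

\section{Ratchet Pricing Converges}

In this section the load is tie-free, and superscripts denote blocks. A \emph{phase} is a maximal run of blocks with the same delays. We first bound the noise, then study a single phase, and finally show that there are few phases.

For admissible delays $\vd$, the function
\[
G_\vd(\vp)=n\,\E\big[\max_{0\le j\le k}u_j\big]+\langle\vB,\vp\rangle
\]
is convex and continuously differentiable on $\mathbb R^k$, with gradient $\vB-\vD(\vd,\vp)$. Only countably many delay vectors can be posted. For each of them, fix a minimizer $\vp^\circ(\vd)$ of $G_\vd$ on $P$.

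Let $\xi^r=\vT^r-\vD(\vd^r,\vp^r)$, and let $I_j^r$ indicate that $p_j^r=\mu_{j-1}p_{j-1}^r$. Consider the $2k$ martingale difference sequences
\[
\xi_j^r\ \ (j\in[k]),\qquad I_j^r\xi_j^r\ \ (2\le j\le k),\qquad \tfrac12\langle\xi^r,\vp^r-\vp^\circ(\vd^r)\rangle.
\]
Call block $t$ \emph{typical} if, for every $s\le t$, the sum of each sequence over $s\le r\le t$ has absolute value at most $M_t$.

\begin{lemma}\label{lem:typical}
With probability at least $1-\delta$ all blocks are typical. Almost surely all but finitely many are.
\end{lemma}
\begin{proof}
Given the past, each term lies in an interval of length $n$. By the Azuma--Hoeffding inequality, a given sum violates the bound with probability at most $2\exp(-2M_t^2/(n^2t))\le2\delta^2/(k^2(t+1)^4)$. There are $2kt$ sums, so block $t$ is atypical with probability at most $2\delta/(t+1)^3$. These bounds add up to less than $\delta$. The second claim follows from the Borel--Cantelli lemma.
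\end{proof}

Within a phase the prices approach the minimum of $G_\vd$ on $P$. This minimum need not clear the market, because $P$ is constrained. The next lemma, proved in the appendix, shows that a phase can last long only if it nearly does. Put $\kappa=kn/(n-B)$.

\begin{lemma}\label{lem:phase}
Let $s$ be the first block of a phase with delays $\vd$, let $t$ be a typical block of this phase, and let $\ell=t-s+1$.
\begin{enumerate}
\item[(i)] $\sum_{r=s}^t\big(G_\vd(\vp^r)-\min_PG_\vd\big)\le3kM_t$.
\item[(ii)] Let $\vp^*$ be any minimizer of $G_\vd$ on $P$, and let $R=\sum_{r=s}^t\|\vD(\vd,\vp^r)-\vD(\vd,\vp^*)\|_\infty$. Then
\[
\ell\,\|\vD(\vd,\vp^*)-\vB\|_\infty^2\le10n\kappa^2(R+M_t).
\]
\end{enumerate}
\end{lemma}

We can now prove convergence. Define $d_1^*=1$ and $d_{j+1}^*=\max\{\lambda_jd_j^*,\,q_j(d_j^*)+1\}$.

\begin{theorem}\label{thm:ratchet}
Run Ratchet Pricing on a tie-free load with finite patience thresholds, such as any regular load.
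\begin{enumerate}
\item[(a)] Almost surely the delays change finitely often and the posted menus converge to a steady state.
\item[(b)] With probability at least $1-\delta$, every posted menu has $d_{j+1}\le\max\{\lambda_jd_j,\,q_j(d_j)+1\}$ for all $j<k$, and hence $d_k\le d_k^*$.
\item[(c)] Suppose that $\vD(\vd,\cdot)$ is $L$-Lipschitz on $\mathbb R^k$, in the Euclidean norm, for all admissible delays with $d_k\le d_k^*$. There is an absolute polynomial $\mathrm{poly}$ such that, with probability at least $1-\delta$,
\[
\frac1\tau\sum_{t=1}^\tau\|\vD(\vd^t,\vp^t)-\vB\|_\infty\le\varepsilon
\]
for all $\varepsilon>0$ and all $\tau\ge\mathrm{poly}(k,n,\kappa,L,d_k^*,1/\varepsilon,\ln(1/\delta))$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Delays.} Suppose that a phase has $d_{j+1}>q_j(d_j)$. By Lemma~\ref{lem:basic}(a), $D_{j+1}<B_{j+1}$ in every block of the phase that is counted in $Z_{j+1}$. At a typical block $t$ of the phase we thus have $Z_{j+1}\le\sum_rI_{j+1}^r\xi_{j+1}^r\le M_t$, where $r$ runs over the phase so far. So tier $j+1$ can raise an alarm at a typical block only if $d_{j+1}\le q_j(d_j)$. Since $d_j$ never decreases and $q_j$ is nondecreasing, induction over the blocks gives
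\[
d_{j+1}\le\max\{\lambda_jd_j,\,q_j(d_j)+1\}+(\text{number of atypical blocks so far}).
\]
With Lemma~\ref{lem:typical}, this proves (b) and shows that the delays are almost surely bounded. Every alarm raises a delay by at least $1$. Hence there is almost surely a last phase, and if all blocks are typical there are at most $kd_k^*$ phases.

\emph{Prices.} Projection is nonexpansive and $\|\vT-\vB\|_2^2\le2n^2$. So for every $\vp'\in P$,
\begin{equation}\label{eq:step}
\|\vp^{r+1}-\vp'\|_2^2\le\|\vp^r-\vp'\|_2^2-\frac2{M_r}\langle\vB-\vT^r,\vp^r-\vp'\rangle+\frac{2n^2}{M_r^2}.
\end{equation}
Fix a block $s$, delays $\vd$ and a minimizer $\vp'$ of $G_\vd$ on $P$. Consider the event that a phase with delays $\vd$ starts at $s$. During this phase the inner product in~\eqref{eq:step} has nonnegative conditional mean, by convexity. Therefore $\|\vp^t-\vp'\|_2^2+\sum_{r\ge t}2n^2/M_r^2$, stopped when the phase ends, is a nonnegative supermartingale and converges almost surely. Apply this to all $s$, all $\vd$, and a countable dense set of minimizers. We conclude that, almost surely, in the last phase $\|\vp^t-\vp'\|_2$ converges for every minimizer $\vp'$.

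By Lemma~\ref{lem:phase}(i), $M_t=o(t)$ and compactness, some subsequence of $\vp^t$ converges to a minimizer $\vp^*$. Hence the whole sequence does. Apply Lemma~\ref{lem:phase}(ii) to $\vp^*$ and let $t\to\infty$. Continuity gives $R=o(t)$, so $\vD(\vd,\vp^*)=\vB$. This proves (a).

\emph{Rate.} Suppose that all blocks are typical. A convex function $G$ with $L$-Lipschitz gradient satisfies
\[
\|\nabla G(\vp)-\nabla G(\vp')\|_2^2\le2L\big(G(\vp)-G(\vp')-\langle\nabla G(\vp'),\vp-\vp'\rangle\big);
\]
see~\cite[Theorem 2.1.5]{Nes}. For $G=G_\vd$, $\vp'=\vp^\circ(\vd)$ and $\vp\in P$, the inner product is nonnegative. Put $\alpha=kd_k^*M_\tau/\tau$ and $\vD^{\circ t}=\vD(\vd^t,\vp^\circ(\vd^t))$. Sum Lemma~\ref{lem:phase}(i) over the phases that meet the first $\tau$ blocks. By Cauchy--Schwarz,
\[
\zeta:=\frac1\tau\sum_{t\le\tau}\|\vD(\vd^t,\vp^t)-\vD^{\circ t}\|_\infty\le\sqrt{6kL\alpha}.
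\]
Summing Lemma~\ref{lem:phase}(ii) gives $\frac1\tau\sum_{t\le\tau}\|\vD^{\circ t}-\vB\|_\infty^2\le10n\kappa^2(\zeta+\alpha)$. The average in (c) is therefore at most $\zeta+\kappa\sqrt{10n(\zeta+\alpha)}$. Since $\alpha=knd_k^*\tau^{-1/2}\ln(k(\tau+1)^2/\delta)$, this proves (c).
\end{proof}

\begin{remark}
In the limit, an expected $B_j$ users per block receive the utility $v(d_j)-p_j>0$. So the limit implements the diversity policy $\{(B_j/B,d_j,p_j)\}_{j\in[k]}$ in the sense of~\cite[Definition 3]{KKLP}.
\end{remark}

\section{Excess Pricing Meets its Targets}

We now drop independence and stationarity. Each block brings at most $n$ users. Their joint distribution may depend on the whole past, including the current menu, and ties may be broken arbitrarily.

\begin{definition}[Uniform Demand]
The arrivals are \emph{uniform} with margin $\gamma\in(0,B_1]$ if for every $d\ge1$ there are $Q(d)\ge d$ and $\rho(d)>0$ such that, in every block and conditionally on the past:
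\begin{itemize}
\item for each $j<k$, the expected number of users with $v(Q(d))\ge\mu_jv(d)$ is at most $B_{j+1}-\gamma$;
\item the expected number of users with $v(d)>\rho(d)$ is at least $B+\gamma$.
\end{itemize}
\end{definition}

Every decaying load is uniform, with $\gamma=\frac12\min\{B_1,\dots,B_k,n-B\}$.

Add a coordinate $x_{k+1}=-\sum_{j\le k}x_j$ to the state of Excess Pricing. Each of the $k+1$ coordinates changes by at most $n$ per block. Let $m_j$ be the conditional expectation of the next change of $x_j$. A large coordinate drifts down as long as the earlier ones are not too large.

\begin{lemma}\label{lem:drift}
For uniform arrivals, every $j\in[k+1]$ and every $R\ge0$, there is $X\ge0$ such that $m_j\le-\gamma$ whenever $x_j\ge X$ and $x_i\le R$ for all $i<j$.
\end{lemma}
\begin{proof}
For $j=1$ take $X=1$. Then $p_1>1$, so $m_1=-B_1$.

Let $d_R$ be the delay of tier $k$ in the state $x_1=\dots=x_k=R$. For $2\le j\le k$ take $X=Q(d_R)/\eta$. Then $p_j=\mu_{j-1}p_{j-1}$, $d_{j-1}\le d_R$ and $d_j\ge Q(d_R)$. By Lemma~\ref{lem:basic}(a), every user of tier $j$ has $v(Q(d_R))\ge\mu_{j-1}v(d_R)$, so $m_j\le-\gamma$.

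For $j=k+1$, choose $X\ge0$ with $e^{\eta(R-X/k)}\le\rho(d_R)$. Some $i\le k$ has $x_i\le-X/k$, and so $p_i\le\rho(d_R)$. All delays are at most $d_R$. Hence every user with $v(d_R)>\rho(d_R)$ joins some tier, and $m_{k+1}\le-\gamma$.
\end{proof}

\begin{theorem}\label{thm:excess}
Run Excess Pricing on uniform arrivals. There are $\theta>0$ and $C<\infty$, depending only on the parameters of the mechanism and on $n,\gamma,Q,\rho$, such that for all $\tau\ge1$ and $j\in[k]$,
\[
\E\exp\Big(\theta\,\Big|\sum_{t=1}^\tau(T_j^t-B_j)\Big|\Big)\le C.
\]
\end{theorem}
\begin{proof}
Define weights $A_j=(1+n/\gamma)^{k+1-j}$ for $j\in[k+1]$, so that $n\sum_{i>j}A_i=\gamma(A_j-1)$. Put $A=\sum_jA_j$ and $W=n^2A/\gamma$. Choose $X_1,\dots,X_{k+1}$ successively by Lemma~\ref{lem:drift}, using $R=W+\max\{0,X_1,\dots,X_{j-1}\}$ for $X_j$. Let $\varphi(z)=\int_0^{z^+}\min\{1,y/W\}\,dy$, and define
\[
\Phi=\sum_{j=1}^{k+1}A_j\,\varphi(x_j-X_j).
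\]
Initially $\Phi=0$, and the change $\Delta\Phi$ in one block has absolute value at most $nA$. Since $\varphi'$ is $1/W$-Lipschitz,
\[
\E[\Delta\Phi\mid\text{past}]\le\sum_jA_j\varphi'(x_j-X_j)\,m_j+\gamma/2.
\]

Suppose that $\Phi>AW$. Then $x_j\ge X_j+W$ for some $j$, and we take the smallest such $j$. For $i<j$, either $\varphi'(x_i-X_i)=0$ or Lemma~\ref{lem:drift} gives $m_i<0$, so the $i$th term is nonpositive. The $j$th term is at most $-\gamma A_j$. The later terms add up to at most $n\sum_{i>j}A_i=\gamma(A_j-1)$. Hence $\E[\Delta\Phi\mid\text{past}]\le-\gamma/2$.

Put $\theta_0=\gamma/(4n^2A^2)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E[e^{\theta_0\Delta\Phi}\mid\text{past}]\le1-\theta_0\gamma/4$ whenever $\Phi>AW$. Therefore
\[
\E\,e^{\theta_0\Phi^{t+1}}\le(1-\theta_0\gamma/4)\,\E\,e^{\theta_0\Phi^t}+e^{\theta_0A(W+n)},
\]
and $\E\,e^{\theta_0\Phi^t}$ is bounded uniformly in $t$. Finally, $x_j\le\Phi+X_j+W$ for all $j\in[k+1]$, and these coordinates sum to zero. So $|x_j|\le k(\Phi+W+\max_iX_i)$, and we can take $\theta=\theta_0/k$.
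\end{proof}

Thus the average size of tier $j$ over $\tau$ blocks differs from $B_j$ by $O(1/\tau)$ in expectation, and by $O(\log\tau/\tau)$ almost surely, by the Borel--Cantelli lemma. The delays and the quantities $|\ln p_j|$ are $O(1+\|\vx\|_\infty)$, so they have exponential tails uniformly in time.

\section{Tight Steady States are Hard to Find}

Tightness ties each tier to the previous one, through either its price or its delay. We show that these ties can simulate a circuit.

A \emph{threshold game} is a directed graph on $[m]$. A vector $\mathbf s\in[0,1]^m$ is an $\varepsilon$-equilibrium if, at every vertex $u$, the sum $\Sigma_u=\sum_{u'\to u}s_{u'}$ satisfies
\[
\Sigma_u>\tfrac12+\varepsilon\ \Rightarrow\ s_u\le\varepsilon,\qquad \Sigma_u<\tfrac12-\varepsilon\ \Rightarrow\ s_u\ge1-\varepsilon.
\]
Finding one is PPAD-complete for every $\varepsilon<1/6$, even if all in-degrees and out-degrees are at most two~\cite[Theorem 4.8]{DFHM}. We take such a graph and $\varepsilon=1/10$.

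\subsection{The Construction}

Vertex $u$ owns three tiers, $a_u=3u-2$, $b_u=3u-1$ and $c_u=3u$, so $k=3m$. Traffic into $a_u$ raises its price. This raises the price of $b_u$ and so shortens its delay. That shortens the delay of $c_u$, which then loses fewer users to the out-neighbors of $u$.

We measure money in units of $1/(200k)$, so values range over $[0,200k]$. Put $B_j=3$, $\pi_j=100(2k-j)$, $\lambda_j=(j+1)/j$, and
\[
\mu_{j-1}=\begin{cases}\pi_j/\pi_{j-1}&\text{if $j=b_u$ for some $u$,}\\(\pi_j+50)/\pi_{j-1}&\text{otherwise.}\end{cases}
\]
All $\mu_j$ lie in $(1/2,1)$. In terms of $y_j=d_j/j$, the delay constraints read $1=y_1\le y_2\le\dots\le y_k$. Put $\omega=1/(2k^2)$ and $Y_u(z)=1+(3u-2+z)\omega$. Then $Y_1(-1)=1$, $Y_u(2)=Y_{u+1}(-1)$, and $jY_u(2)\le j+\frac12$ for all $j\le k$.

Let $\Gamma[\alpha,e]$ be the function that equals $\alpha$ on $[1,e]$, falls linearly to $0$ on $[e,e+\omega/100]$, and vanishes afterwards. Users come in types. Each type has a \emph{profile} $w$ and a \emph{mass}, which is its expected number of arrivals per block. For every vertex $u$, with $a,b,c$ standing for $a_u,b_u,c_u$, we create the following types.
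\begin{itemize}
\item \emph{Anchors} of tiers $a$ and $c$, each of mass $7/2$, with profiles $\Gamma[\pi_a-1,a+\frac12]$ and $\Gamma[\pi_c,c+\frac12]$.
\item \emph{Anchors} of tier $b$, of mass $7/2$, with $w(bY_u(z))=\mu_a(\pi_a+1-2z)$ for $z\in[-1,2]$. The profile is constant before this range. After it, the profile falls linearly to $0$ over a length $\omega/100$ and stays there.
\item \emph{Bidders} of tier $a$, of mass $5/2$, with profile $\Gamma[\pi_a+1,a+\frac12]$.
\item For every edge $u\to u'$ and $i\in[100]$, \emph{messengers} of mass $1/100$ with profile
\[
\max\big\{\Gamma[\pi_c+10,\ cY_u(i/100)],\ \ \Gamma[\pi_{a_{u'}}+5,\ a_{u'}+\tfrac12]\big\}.
\]
\end{itemize}
The total mass $n$ is $13m$ plus the number of edges, while $B=9m$.

To make the load regular, put $\sigma=10^{-3}$ and give a user with profile $w$ the discount function
\[
h(d)=\frac{w(d)+\sigma/d}{w(1)+\sigma}.
\]
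With probability $1-\sigma/n$ she is \emph{normal}, and $v_0$ is uniform on $[w(1),w(1)+\sigma]$. Otherwise $v_0$ is uniform on $[0,200k]$. A normal user has $|v(d)-w(d)|\le\sigma$ for all $d$, and the other users have total mass $\sigma$.

\subsection{Decoding a Tight Menu}

Fix a tight menu with $\|\vD-\vB\|_\infty\le1/100$. We use the following consequence repeatedly.
\begin{itemize}
\item[$(*)$] The types whose normal users all choose tier $j$ have total mass at most $3.02$. The types with some normal users choosing tier $j$ have total mass at least $2.98$.
\end{itemize}
The next lemma, proved in the appendix, shows that the menu has the intended shape.

\begin{lemma}\label{lem:shape}
For every $j$ we have $d_j\in[j,j+\frac12]$ and $|p_j-\pi_j|\le2$. For every vertex $u$ there is $z_u\in(-1,2)$ such that
\[
y_{c_u}=Y_u(z_u)\qquad\text{and}\qquad|\pi_{a_u}+1-2z_u-p_{a_u}|\le4\sigma.
\]
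\end{lemma}

\begin{theorem}\label{thm:hard}
Given the factors $\lambda_j,\mu_j$ and an explicit regular load with finitely many discount functions, it is PPAD-hard to find a tight menu with $\|\vD-\vB\|_\infty\le1/100$. This holds even if $B_j=3$ for all $j$ and $n=O(k)$.
\end{theorem}
\begin{proof}
The construction takes polynomial time. Let $s_u$ be $z_u$ truncated to $[0,1]$. We show that $\mathbf s$ is a $1/10$-equilibrium.

By Lemma~\ref{lem:shape}, a normal anchor or bidder can afford at most her own tier. A normal messenger of type $(u\to u',i)$ can afford at most $c_u$ and $a_{u'}$. Her utility for $a_{u'}$ lies between $2.9$ and $7.1$. Her utility for $c_u$ exceeds $7.9$ if $z_u\le i/100$, and is negative if $z_u\ge(i+1)/100$. On this edge, the messenger types that send all their normal users to $a_{u'}$ therefore have mass at least $s_u-0.02$. Those that send any have mass at most $s_u$.

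Fix $u$ and write $a=a_u$. Suppose that $\Sigma_u>0.6$. If $p_a<\pi_a+1-2\sigma$, then the normal bidders choose $a$ along with these messengers. Their types have mass at least $2.5+\Sigma_u-0.04>3.06$, contrary to $(*)$. So $p_a\ge\pi_a+1-2\sigma$, and Lemma~\ref{lem:shape} gives $z_u\le3\sigma$.

Suppose that $\Sigma_u<0.4$. If $p_a>\pi_a-1+\sigma$, then no normal anchor chooses $a$. The remaining types that use $a$ have mass at most $2.5+\Sigma_u<2.9$, contrary to $(*)$. So $p_a\le\pi_a-1+\sigma$, and Lemma~\ref{lem:shape} gives $z_u\ge1-3\sigma$.
\end{proof}

\begin{corollary}
Suppose that a mechanism observes only $\vT$, takes polynomial time per block, and posts only tight menus with rational entries. If it has the guarantee of Theorem~\ref{thm:ratchet}(c) on regular loads, for some polynomial and $\delta=1/2$, then every problem in PPAD has a randomized polynomial-time algorithm.
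\end{corollary}
\begin{proof}
We check that $\kappa$, $d_k^*$ and $L$ are polynomial in $k$ for the loads above. Clearly $\kappa\le4k$. All profiles vanish on $[k+1,\infty)$, where valuations are therefore proportional to $1/d$. Hence $q_j(d)\le(d+k+1)/\mu_j$ and $d_{j+1}^*\le(\lambda_j/\mu_j)(d_j^*+k+2)$. Since $\prod_j\lambda_j/\mu_j\le2k$, we get $d_k^*=O(k^3)$.

Admissible delays differ by at least $1$. So if $d_k\le d_k^*$, every $h(d_i)$ and every $h(d_i)-h(d_j)$ with $i<j$ is at least $\sigma/(200k(d_k^*)^2)$. Given the type, $v_0$ has a polynomially bounded density. The same then holds for $v(d_i)$ and $v(d_i)-v(d_j)$, so $L$ is polynomial.

For a rational menu, the choice probabilities can be computed exactly in polynomial time, and $\vT$ can be sampled with exponentially small error. Simulate the mechanism for polynomially many blocks and test each posted menu. With probability at least $1/3$, one of them has $\|\vD-\vB\|_\infty\le1/100$. Now apply Theorem~\ref{thm:hard}.
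\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ADM} G. Angeris, T. Diamandis and C. Moallemi. Multidimensional blockchain fees are (essentially) optimal. AFT 2025. arXiv:2402.08661.
\bibitem{BCK} M. Braverman, J. Chen and S. Kannan. Optimal provision-after-wait in healthcare. arXiv:1312.1955.
\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. arXiv:2209.15149.
\bibitem{DECA} T. Diamandis, A. Evans, T. Chitra and G. Angeris. Dynamic pricing for non-fungible resources: Designing multidimensional blockchain fee markets. arXiv:2208.07919.
\bibitem{Dreze} J. H. Dr\`eze. Existence of an exchange equilibrium under price rigidities. \emph{International Economic Review} 16, 1975.
\bibitem{Guo} D. D. Guo. Temporal liquidity crossing for blockchains: An EIP-1559 extension for admission below the base fee. arXiv:2610.30595.
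\bibitem{Hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability} 14, 1982.
\bibitem{Herings} P. J.-J. Herings. Equilibrium and matching under price controls. \emph{Journal of Economic Theory} 177, 2018.
\bibitem{KKLP} A. Kiayias, E. Koutsoupias, P. Lazos and G. Panagiotakos. Tiered mechanisms for blockchain transaction fees. arXiv:2304.06014, 2023.
\bibitem{BST} A. Kiayias, E. Koutsoupias, P. Lazos and G. Panagiotakos. Blockchain space tokenization. AFT 2024.
\bibitem{LMRSP} S. Leonardos, B. Monnot, D. Reijsbergen, S. Skoulakis and G. Piliouras. Dynamical analysis of the EIP-1559 Ethereum fee market. arXiv:2102.10567.
\bibitem{LRMP} S. Leonardos, D. Reijsbergen, B. Monnot and G. Piliouras. Optimality despite chaos in fee markets. arXiv:2212.07175.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
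\bibitem{PP} C. Papadimitriou and B. Peng. Public goods games in directed networks. arXiv:2106.00718.
\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem{Rough} T. Roughgarden. Transaction fee mechanism design for the Ethereum blockchain: An economic analysis of EIP-1559. arXiv:2012.00854.
\bibitem{Zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:minimal}}]
Suppose that $(\vd',\vp')$ is a steady state in which only $d_j$ has been lowered, where $j\ge2$. Then $d_j>d_j'\ge\lambda_{j-1}d_{j-1}$, so tightness gives $p_j=\mu_{j-1}p_{j-1}$. Put $\Delta_i=p_i'-p_i$ and $\Delta_0=0$. It suffices to show that $\Delta_j>\Delta_i$ for all $i\ne j$, since then
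\[
p_j'-\mu_{j-1}p_{j-1}'=(1-\mu_{j-1})(\Delta_j-\Delta_0)+\mu_{j-1}(\Delta_j-\Delta_{j-1})>0,
\]
which violates~\eqref{eq:policy}.

Suppose instead that $S=\{i\in\{0,\dots,k\}\setminus\{j\}:\Delta_i=\max_l\Delta_l\}$ is nonempty. Let $\psi=\max_{i\in S}u_i-\max_{l\notin S}u_l$ for the first menu, and define $\psi'$ likewise for the second. For $i\in S$, $l\notin S$ and $v_0>0$, the difference $u_i-u_l$ is strictly smaller in the second menu. Indeed, either $\Delta_l<\Delta_i$, or $l=j$ and $v(d_j')>v(d_j)$. Hence $\psi'<\psi$. Both menus give the same demand for every tier, including tier $0$, so $\Pr[\psi>0]=\Pr[\psi'>0]$. It follows that $\Pr[\psi>0>\psi']=0$.

For every $h$, users with small $v_0$ strictly prefer tier $0$. Both $S$ and its complement are chosen with positive probability. So, for a set of $h$ of positive probability, the continuous function $v_0\mapsto\psi$ takes both signs on $(0,1]$. For such an $h$, it has a positive zero that is a limit of points where $\psi>0$. At this zero $\psi'<0$, so $\psi>0>\psi'$ on an open interval. The conditional density of $v_0$ is positive, and thus $\Pr[\psi>0>\psi']>0$, a contradiction.
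\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:phase}}]
All sums run over $s\le r\le t$.

(i) Write $\vp^\circ=\vp^\circ(\vd)$. Rearrange~\eqref{eq:step} and sum by parts, using that $M_r$ increases and that $P$ has squared diameter at most $k$. This gives
\[
\sum_r\langle\vB-\vT^r,\vp^r-\vp^\circ\rangle\le\frac{kM_t}2+\sum_r\frac{n^2}{M_r}\le\Big(\frac k2+2\Big)M_t.
\]
By convexity, $G_\vd(\vp^r)-G_\vd(\vp^\circ)\le\langle\vB-\vT^r+\xi^r,\vp^r-\vp^\circ\rangle$. Since $t$ is typical, the terms with $\xi^r$ add at most $2M_t$. Finally, $k/2+4\le3k$.

(ii) Number the constraints of $P$ as follows: constraint $1$ is $p_1\le1$, constraint $j\in\{2,\dots,k\}$ is $p_j\le\mu_{j-1}p_{j-1}$, and constraint $k+1$ is $p_k\ge0$. With the convention $\mu_k=1$, every outer normal vector of $P$ at a point has coordinates
\begin{equation}\label{eq:normal}
\nu_j-\mu_j\nu_{j+1}\qquad(j\in[k]),
\end{equation}
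where $\nu\ge0$, and $\nu_j=0$ unless constraint $j$ is active at that point.

Let $\mathbf g=\vD(\vd,\vp^*)-\vB$ and $\beta=\max\{0,g_1,\dots,g_k\}$. By optimality, $\mathbf g$ is normal to $P$ at $\vp^*$. We claim that $\|\mathbf g\|_\infty\le\kappa\beta$. If $p_k^*>0$, then $\nu_{k+1}=0$ and $\nu_j\le\beta+\nu_{j+1}$, so $-k\beta\le g_j\le\beta$ for all $j$. If $p_k^*=0$, then Lemma~\ref{lem:basic}(b) gives $k\beta\ge n-B$, so $\|\mathbf g\|_\infty\le n\le\kappa\beta$.

It remains to show that $\beta^2\ell\le10n(R+M_t)$. We may assume that $\beta=g_j>0$ for some $j$. Then $j\ge2$, because $g_1>0$ would force $p_1^*=1$, at which price $D_1=0$. Let $H=\sum_rI_j^r$.

By the definition of the projection, the vector $\vT^r-\vB-M_r(\vp^{r+1}-\vp^r)$ is normal to $P$ at $\vp^{r+1}$, and its norm is at most $\|\vT^r-\vB\|_2\le2n$. By~\eqref{eq:normal}, its $j$th coordinate is at most $2nI_j^{r+1}$. Summation by parts gives $\sum_rM_r(p_j^{r+1}-p_j^r)\le M_t$. Since $t$ is typical,
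\[
\beta\ell-R-M_t\le\sum_r(T_j^r-B_j)\le M_t+2n(H+1).
\]
As $n\le M_t$, we obtain $\beta\ell\le R+4M_t+2nH$.

No alarm was raised in this phase before block $t$. So after block $t$ is counted, $Z_j\le M_t+n\le2M_t$. On the other hand, since $t$ is typical,
\[
Z_j=\sum_rI_j^r(T_j^r-B_j)\ge\beta H-R-M_t.
\]
Thus $\beta H\le R+3M_t$. Multiplying the bound on $\beta\ell$ by $\beta\le n$ gives
\[
\beta^2\ell\le n(R+4M_t)+2n(R+3M_t)\le10n(R+M_t).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:shape}}]
Every profile is a maximum of one or two components, each attached to a tier. A component attached to tier $i$ has height at most $\pi_i+10$ and vanishes on $[i+1,\infty)$. Admissibility gives $d_j\ge j$. So every normal user values tier $j$ at most at $\pi_j+11$, and $(*)$ gives $p_j\le\pi_j+11$. Moreover, if $p_j\ge\pi_j-2$, then a normal user can afford tier $j$ only if she has a component attached to $j$.

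We treat the tiers in order. Assume that $p_i\ge\pi_i-2$ for all $i<j$. This has two consequences.
\begin{enumerate}
\item[(1)] If $j>1$ is not of the form $b_u$, then $\mu_{j-1}p_{j-1}\ge\pi_j+48>p_j$. By tightness, $y_j=y_{j-1}$.
\item[(2)] A normal anchor of tier $j$ cannot afford a faster tier, and has utility at most $\sigma$ for a slower one. She therefore chooses tier $j$ if $w(d_j)>p_j+2\sigma$. The anchors have mass $7/2$, so $(*)$ forces $p_j\ge w(d_j)-2\sigma$ for their profile $w$.
\end{enumerate}

\emph{Tier $a=a_u$.} We have $y_a\le Y_u(-1)$. This is clear for $u=1$, and otherwise follows from (1) and $y_{c_{u-1}}<Y_{u-1}(2)$. So $d_a\le a+\frac12$, and (2) gives $p_a\ge\pi_a-1-2\sigma$. If $p_a>\pi_a+1+\sigma$, the only normal users who can afford the tier are messengers of total mass at most $2$, contrary to $(*)$. Hence $|p_a-\pi_a|\le1+2\sigma$.

\emph{Tier $b=b_u$.} Let $w$ be the profile of its anchors. By (2) and admissibility,
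\[
w(d_b)\le p_b+2\sigma\le\mu_ap_a+2\sigma<\mu_a(\pi_a+3).
\]
So $y_b>Y_u(-1)\ge y_a$, and tightness gives $p_b=\mu_ap_a$. In particular $|p_b-\pi_b|\le2$. Among normal users, only the anchors of $b$ can afford this price. By $(*)$ some of them do, so
\[
w(d_b)\ge p_b-\sigma>\mu_a(\pi_a-3).
\]
Hence $y_b=Y_u(z_u)$ for some $z_u\in(-1,2)$, and $d_b\le b+\frac12$. We have also shown that $|\mu_a(\pi_a+1-2z_u)-\mu_ap_a|\le2\sigma$. Since $\mu_a>1/2$, this gives $|\pi_a+1-2z_u-p_a|\le4\sigma$.

\emph{Tier $c=c_u$.} By (1), $y_c=y_b=Y_u(z_u)$, so $d_c\le c+\frac12$. By (2), $p_c\ge\pi_c-2\sigma$. If $p_c>\pi_c+\sigma$, the only normal users who can afford the tier are again messengers of total mass at most $2$, contrary to $(*)$. Hence $|p_c-\pi_c|\le2\sigma$, which completes the induction.
\end{proof}

\end{document}
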